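# A Cubic Drift Law for Time-Averaged Equilibrium Tracking in Smooth Stochastic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who changes its action by $\Delta$ per round moves the equilibrium that its learning agents are chasing. Standard guarantees charge quadratically for this motion. For stochastic gradient play in a strongly monotone game, they give a squared tracking error of order $\Delta^{2/3}$. We show that agents who use the action they observe obey a different law. If the equilibrium response has a Jacobian that is bounded and Lipschitz in Frobenius norm, an uncoupled warm start makes the drift term in the time-averaged error *cubic*, for every update that contracts in one step. The bound does not depend on the dimension $d$ of the decision-maker's action, and the actions may be adaptive and need not vary smoothly in time. With noisy gradients and small drift, we determine the steady-state minimax error on $\mathbb R^d$, $d\ge2$, up to absolute constants. It scales as $\min\{\Delta^{3/4},d^{1/5}\Delta^{4/5}\}$, and no further smoothness improves the dimension-free exponent $3/4$. For smooth losses and bounded feedback, an uncoupled but computationally inefficient algorithm attains this exponent under arbitrary compact convex constraints, where the response can be nondifferentiable. Finally, for a decision-maker with first-order information, the cubic law removes the contraction rate of deterministic agents from the leading term of the time needed to reach a stationary point.

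## 1 Introduction

Platforms revise prices, regulators adjust subsidies, and predictive models are retrained while the affected parties are still adapting to the previous change. Each revision displaces the equilibrium of the game those parties play. How closely they can follow it determines how fast the decision-maker can afford to move.

Frankel, Kulkarni, Drusvyatskiy, Oh, and Ratliff (2024) model this interaction as a stochastic Stackelberg game with $\rho$-contracting agents. Suppose the action moves by at most $\Delta$ per round and the equilibrium is $L$-Lipschitz in the action. Their steady-state bound on the squared tracking error has the form

$$\text{noise}+L^2\Big(\frac{\Delta}{1-\rho^2}\Big)^2. \tag{1}$$

For stochastic gradient play with noise level $\sigma$ in a $\mu$-strongly monotone game, the best step size gives $(L\Delta\sigma^2/\mu^2)^{2/3}$. They ask for the agents' optimal accuracy under such drift, and they leave open how the regimes change when drift has both induced and exogenous sources.

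Bound (1) treats induced drift as if it were exogenous. In a Stackelberg game, however, the followers see the action that causes the drift. It is not clear that this should help. They do not know how the equilibrium depends on the action. The action may also have far more coordinates than there are rounds, and it may turn in a new direction at every step.

We show that observing the action helps regardless, and we determine by how much. If the Jacobian of the response is bounded by $L$ and is $H$-Lipschitz, both in Frobenius norm, the time-averaged error can be reduced to

$$\text{noise}+LH\Big(\frac{\Delta}{1-\rho^2}\Big)^3. \tag{2}$$

The cube is the highest power attainable without dependence on $d$.

### 1.1 Contributions

- ***The Cubic Law.*** Every update that contracts in one step attains (2) once it is given a suitable warm start (Theorem 1). The warm start needs no communication, no second derivatives and no additional queries. Exogenous drift adds a separate quadratic term.
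- ***Minimax Drift-to-Noise Regimes.*** Write $s=\sigma/\mu$. For actions in $\mathbb R^d$, $d\ge 2$, and drift below a threshold that does not depend on $d$, the steady-state minimax time-averaged error is, up to absolute constants (Corollary 1),
$$\min\Big\{(L\Delta s^2)^{2/3},\ (LH)^{1/4}(\Delta s^2)^{3/4},\ (dH^2)^{1/5}(\Delta s^2)^{4/5}\Big\}.$$
The lower bound holds even for centralized agents who know all future actions. The exponent $2/3$ remains optimal if the action is hidden, or if error is measured in the worst round (Proposition 1).
- ***Constrained Games.*** With smooth losses, compact convex action sets and bounded gradient feedback, uncoupled agents attain $O(\Delta^{3/4})$ uniformly in $d$, even when the response has kinks (Theorem 4). This result is information-theoretic.
- ***Convergence without Epochs.*** Suppose the response is smooth and the decision-maker can approximate its gradient from the agents' play. Against deterministic agents who start at equilibrium and use the warm start, it reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2}+\varepsilon^{-5/3}/(1-\rho^2))$ rounds (Corollary 2). The same argument based on (1) gives $O(\varepsilon^{-2}/(1-\rho^2))$.

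### 1.2 Related Work

**Tracking under Unobserved Drift.** The closest work is Frankel et al. (2024), which extends the single-agent analysis of Cutler et al. (2023) to games. Time-varying monotone games are also studied by Duvocelle et al. (2023) and Yan et al. (2023). The exponent $2/3$ appears in the latter and in optimal dynamic regret bounds (Baby and Wang, 2022). Recent treatments include Sahu et al. (2026) and Khodadadian (2026). These guarantees depend on how far the solution moves and do not exploit an observed cause of the motion.

**Prediction-Correction Methods.** Higher-order tracking is known when the problem varies smoothly *in time* (Simonetto et al., 2016; Maity et al., 2022; Kamijima et al., 2025a,b; Tyurin et al., 2026). A bound on the size of each step gives no such smoothness, so our paths cannot be extrapolated. In bilevel optimization, Chen et al. (2022) correct the lower-level iterate using stochastic second derivatives, which our agents cannot access. Izzo et al. (2021) estimate a response Jacobian from past deployments on the decision-maker's side.

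**Online Regression and Adaptive Filtering.** Hall and Willett (2015) learn a dynamical model inside mirror descent. Herbster and Warmuth (2001) and Jacobsen and Cutkosky (2024) track drifting linear predictors. Our warm start combines classical devices: a least-change secant update (Broyden, 1965), normalization and leakage (Ioannou and Sun, 1996), and the filtered regressor of adaptive observers (Zhang, 2002). In fixed dimension, $4/5$ is the familiar exponent of twice-differentiable regression (Tsybakov, 2009). To our knowledge, the dimension-free cubic law, its optimality, and its persistence under constraints are new.

## 2 Preliminaries

Vector norms are Euclidean. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 Induced Game and Order of Play

The decision-maker chooses $u$ in a closed convex set $\mathcal U\subseteq\mathbb R^d$. Agent $i\in[n]$ chooses $x_i$ in a closed convex set $\mathcal X_i\subseteq\mathbb R^{m_i}$ and has loss $f_i^u$. Let $\mathcal X=\prod_i\mathcal X_i\subseteq\mathbb R^m$ and $\omega_u=(\nabla_1f_1^u,\dots,\nabla_nf_n^u)$.

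**Assumption 1.** For each $u$, the map $\omega_u$ is $\mu$-strongly monotone and $L_{\mathtt a}$-Lipschitz on $\mathcal X$. Set $\kappa=L_{\mathtt a}/\mu$.

The Nash equilibrium $x^*(u)$ is then the unique point of $\mathcal X$ with $\langle\omega_u(x^*(u)),x-x^*(u)\rangle\ge0$ for all $x\in\mathcal X$.

In round $t=0,1,\dots$, the decision-maker deploys $u_t$. The agents see $u_t$, play $x_t\in\mathcal X$, and then receive feedback. We write $\mathbb E_t$ for expectation conditional on everything that precedes this feedback. The actions may depend on the past in any way, subject to

$$\|u_{t+1}-u_t\|\le\Delta .$$

With $x_t^\star=x^*(u_t)$, the time-averaged tracking error is

$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|x_t-x_t^\star\|^2 .$$

Under *gradient feedback*, agent $i$ receives block $i$ of a vector $g_t$ satisfying $\mathbb E_tg_t=\omega_{u_t}(x_t)$ and $\mathbb E_t\|g_t-\omega_{u_t}(x_t)\|^2\le\sigma^2$. We set $s=\sigma/\mu$. An algorithm is *uncoupled* if each agent uses only its own plays and feedback, the deployed actions, and parameters fixed in advance.

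**Assumption 2.** The response $x^*$ is differentiable, with $\|Dx^*(u)\|_F\le L$ and $\|Dx^*(u)-Dx^*(u')\|_F\le H\|u-u'\|$ on $\mathcal U$. Here $L>0$ and $H\ge0$.

By the implicit function theorem, Assumption 2 holds when equilibria are interior and $(u,x)\mapsto\omega_u(x)$ has a bounded Lipschitz Jacobian. The Frobenius norm hides no dependence on $d$, since $\|\cdot\|_F\le\sqrt m\|\cdot\|_{\rm op}$.

We use Assumption 2 only through the following condition on the path:

$$x_{t+1}^\star-x_t^\star=S_t(u_{t+1}-u_t)+r_t,\qquad \|S_t\|_F\le L,\quad\|S_{t+1}-S_t\|_F\le H\Delta,\quad\|r_t\|\le\Delta_o. \tag{3}$$

It holds with $\Delta_o=0$ and $S_t=\int_0^1Dx^*((1-\alpha)u_t+\alpha u_{t+1})\,d\alpha$. The term $r_t$ also allows the game to drift for unobserved reasons, in which case $x_t^\star$ denotes the equilibrium of the round-$t$ game.

### 2.2 Algorithmic Agents

**Definition 1 (Contracting update).** An update that turns the play $x_t$ and its feedback into a point $x_t^+$ is *$\rho$-contracting with noise $\nu$*, for $\rho\in[0,1)$, if from every $x_t\in\mathcal X$,

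$$\mathbb E_t\|x_t^+-x_t^\star\|^2\le\rho^2\|x_t-x_t^\star\|^2+\nu^2 .$$

We write $q=1-\rho^2$.

This is the conditional form of the definition of Frankel et al. (2024). It includes contractive best response. It does not include momentum methods whose contraction involves an internal state.

**Example 1 (Stochastic Gradient Play).** Let $x_t^+=\mathrm{proj}_{\mathcal X}(x_t-\gamma g_t)$ with $\gamma\mu\le\kappa^{-2}$. Since $x_t^\star=\mathrm{proj}_{\mathcal X}(x_t^\star-\gamma\omega_{u_t}(x_t^\star))$ and projections are nonexpansive,

$$\mathbb E_t\|x_t^+-x_t^\star\|^2\le(1-2\gamma\mu+\gamma^2L_{\mathtt a}^2)\|x_t-x_t^\star\|^2+\gamma^2\sigma^2 .$$

Thus Definition 1 holds with $q=\gamma\mu$ and $\nu=qs$.

The *plain* use of an update sets $x_{t+1}=x_t^+$. For an $L$-Lipschitz response, Proposition 1 of Frankel et al. (2024) gives

$$\mathbb E\|x_t-x_t^\star\|^2\lesssim(1-q/2)^t\|x_0-x_0^\star\|^2+\nu^2/q+L^2\Delta^2/q^2. \tag{4}$$

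### 2.3 Challenges to Tracking Induced Drift

The update needs about $1/q$ rounds to correct an error. In that time the action travels a distance $h\asymp\Delta/q$, so a plain agent can fall $Lh$ behind. Knowing $Dx^*$ would remove most of this lag, but the path may visit only a small fraction of the $d$ directions before $Dx^*$ changes.

> Challenge 1: *Can agents improve on (4) without ever estimating the full Jacobian, and at no cost in $d$?*

For smooth paths, more derivatives allow higher-order prediction. Conversely, constraints destroy even the first derivative of the response.

> Challenge 2: *What is the optimal drift-to-noise tradeoff, and does it change when the response is infinitely smooth or has kinks?*

The decision-maker usually controls the agents' lag by slowing down in proportion to $q$.

> Challenge 3: *Can better tracking remove this separation of time scales?*

## 3 Tracking an Observed Decision-Maker

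### 3.1 The Cubic Law

The agents keep a level $y_t\in\mathbb R^m$ and a sensitivity $W_t\in\mathbb R^{m\times d}$. The sensitivity multiplies $z_t$, the displacement of $u_t$ from its own moving average.

**Algorithm 1: Sensitivity Warm Start**

*Input:* an update rule, $x_0\in\mathcal X$, and parameters $\theta\in(0,1]$, $\lambda\in[0,1]$, $b>0$, $\eta\in[0,\theta/2]$.

Set $y_0=x_0$, $W_0=0$, $z_0=0$ and $P_0=bI_d$. For $t=0,1,\dots$:

1. **Predict.** Set $p_t=y_t+W_tz_t$ and play $x_t=\mathrm{proj}_{\mathcal X}(p_t)$. Run the update once to obtain $x_t^+$.
2. **Correct.** With $N_t=1+z_t^\top P_tz_t$ and $v_t=(x_t^+-p_t)/N_t$, set
$$y_t^+=y_t+v_t,\qquad W_t^+=W_t+v_t(P_tz_t)^\top,\qquad P_t^+=(P_t^{-1}+\eta z_tz_t^\top)^{-1}.$$
3. **Forget.** Set
$$y_{t+1}=(1-\theta)y_t^++\theta x_t^+,\qquad W_{t+1}=(1-\lambda)W_t^+,\qquad P_{t+1}=(1-\lambda)P_t^++\lambda bI_d.$$
4. **Observe** $u_{t+1}$ and set $z_{t+1}=(1-\theta)z_t+u_{t+1}-u_t$.

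The quantities $z_t$, $P_t$ and $N_t$ depend only on the deployed actions. Agent $i$ therefore needs only its own rows of $y_t$ and $W_t$, and an uncoupled update stays uncoupled. When $\eta=0$ we have $P_t\equiv bI_d$, and a round costs agent $i$ an additional $O(m_id)$ operations and one projection.

**Theorem 1 (Cubic Law).** *Suppose that (3) holds and the update satisfies Definition 1. Set $h=12\Delta/q$ and assume $Hh\le L$. Then Algorithm 1 with $\theta=q/12$, $\lambda=H\Delta/L$, $b=h^{-2}$ and $\eta=0$ satisfies, for every $T\ge1$,*

$$\mathcal E_T\le\frac{4\big(\|x_0-x_0^\star\|^2+L^2h^2\big)}{qT}+\frac{5\nu^2}{q}+3LHh^3+\frac{192\,\Delta_o^2}{q^2}.$$

The restriction $Hh\le L$ loses nothing, because otherwise $L^2h^2<LHh^3$ and the plain update already gives the cubic bound. For affine responses, as in unconstrained quadratic games with linear incentives, $H=0$ and induced drift contributes only a transient.

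The proof is in Appendix A. The intuition for the cube is as follows. A prediction error of size $\delta$ that persists for $1/q$ rounds reduces $\|W_t-S_t\|_F^2$ by about $\delta^2/h^2$. In the same time, the motion of $S_t$ increases this quantity by at most about $LHh$. On average, then, $\delta^2\lesssim LHh^3$. At no point does $W_t$ have to be close to $S_t$.

### 3.2 Minimax Drift-to-Noise Regimes

For stochastic gradient play, Theorem 1 gives a steady-state error of order $qs^2+LH(\Delta/q)^3$. Balancing the two terms gives the exponent $3/4$. When $d$ is small, the preconditioner $P_t$ gives a further improvement.

**Theorem 2 (Low Dimension).** *Suppose that Assumptions 1 and 2 hold with $H>0$. Let $\theta>0$ and $h=\Delta/\theta$ satisfy*

$$Hh\le L\qquad\text{and}\qquad6\kappa^2\theta\Big(1+\frac{L}{dHh}\Big)\le1 .$$

*Run Algorithm 1 with $\lambda=H\Delta/L$, $b=L/(dHh^3)$ and $\eta=\theta/2$, using stochastic gradient play with step size $\gamma_t=6\theta N_t/\mu$. Then*

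$$\mathcal E_T\le72\,\theta s^2+2dH^2h^4+o(1)\qquad(T\to\infty).$$

*The remainder depends only on $T$, the stated parameters, and $\|x_0-x_0^\star\|$.*

Together, (4) and Theorems 1 and 2 give the drift term

$$\Phi(h)=\min\{L^2h^2,\ LHh^3,\ dH^2h^4\}.$$

The next theorem shows that this term cannot be avoided.

**Theorem 3 (Lower Bound).** *Let $\mathcal U=\mathbb R^d$ with $d\ge2$, and let $H>0$. Fix integers $\tau\ge1$ and $T\ge6d\tau$. In each case below, there are a deterministic path with drift at most $\Delta$ and a family of scalar one-agent games satisfying Assumptions 1 and 2, with $x_0^\star=0$. Every algorithm, even one that knows the path in advance, suffers the stated error on some game of the family.*

*(a) Under gradient feedback with independent $\mathcal N(0,\sigma^2)$ noise, $\mathcal E_T\gtrsim\min\{\Phi(\tau\Delta),\,s^2/\tau\}$.*

*(b) Suppose the only feedback is that $x_t^\star$ is revealed after play with probability $q$, independently across rounds, and $\tau=\lceil1/(2q)\rceil$. Then $\mathcal E_T\gtrsim\Phi(\Delta/q)$.*

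*If $d-1\ge L/(H\tau\Delta)$, the responses satisfy $\|D^rx^*\|_{\rm op}\le C_rL(H/L)^{r-1}$ for all $r\ge1$, where $C_r$ depends only on $r$.*

In (b), moving to $x_t^\star$ whenever it is revealed is a contracting update with $1-\rho^2=q$ and $\nu=0$. So in high dimension, the cubic term of Theorem 1 is sharp in $L$, $H$, $\Delta$ and $\rho$ simultaneously. The last assertion shows that bounded higher derivatives cannot raise the dimension-free exponent.

Define $\mathcal R_T$ as the infimum, over algorithms with gradient feedback, of the worst-case value of $\mathcal E_T$. The worst case ranges over games on $\mathcal U=\mathbb R^d$, $\mathcal X=\mathbb R^m$ satisfying Assumptions 1 and 2, noise of level $\sigma$, and decision-makers with drift at most $\Delta$. The initial equilibrium is given to the agents.

**Corollary 1 (Minimax Tracking Error).** *Let $d\ge2$ and $H,\sigma>0$, and suppose that*

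$$\Delta\le10^{-3}\min\Big\{\frac{s}{\kappa^3L},\ \frac{Hs^2}{\kappa^4L^3}\Big\}.$$

*Then both $\liminf_T\mathcal R_T$ and $\limsup_T\mathcal R_T$ are within absolute constant factors of*

$$\min\Big\{(L\Delta s^2)^{2/3},\ (LH)^{1/4}(\Delta s^2)^{3/4},\ (dH^2)^{1/5}(\Delta s^2)^{4/5}\Big\}.$$

*The upper bound is attained by uncoupled algorithms.*

The regimes are governed by the critical dimension $d_\star=(L^5/(H^3\Delta s^2))^{1/4}$.

| Regime | Exponent of $\Delta$ | Optimal method |
|---|---|---|
| $d_\star\le1$ | $2/3$ | plain stochastic gradient play |
| $1\le d_\star\le d$ | $3/4$ | Theorem 1 |
| $d\le d_\star$ | $4/5$ | Theorem 2 |

Since $d_\star$ grows only like $\Delta^{-1/4}$, the dimension-free regime begins at modest $d$.

The improvement over (4) requires both observation of the action and averaging over time.

**Proposition 1.** *Let $0<L\Delta\le s$ and $\tau=\lceil(s/(L\Delta))^{2/3}\rceil$. Consider scalar games with $d=1$, linear $L$-Lipschitz responses, and Gaussian gradient noise of variance $\sigma^2$.*

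*(a) Every algorithm that does not observe the actions has worst-case error $\mathcal E_T\gtrsim(L\Delta s^2)^{2/3}$ for $T\ge2\tau$.*

*(b) For every algorithm and every fixed $t\ge\tau$, some instance has $\mathbb E|x_t-x_t^\star|^2\gtrsim(L\Delta s^2)^{2/3}$.*

The per-round rate of Frankel et al. (2024) is therefore optimal. A decision-maker can force that error in a round of its choosing, but by Theorem 1 it can do so in only a vanishing fraction of rounds as $\Delta\to0$.

### 3.3 Constrained Games

When a capacity or budget constraint becomes active, $x^*$ typically has a kink. The path may cross the kink in every round, so (3) can fail badly. The exponent $3/4$ nevertheless survives.

**Assumption 3.** The set $\mathcal X$ has nonempty interior and lies in the ball of radius $R_0$ about the origin. On $\mathcal U\times\mathcal X$, the Jacobian of $(u,x)\mapsto\omega_u(x)$ is bounded by $M$ and is $M$-Lipschitz, both in operator norm. Moreover, $\|\omega_u(x)\|\le G$ and $\|g_t\|\le G$ almost surely.

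**Theorem 4 (Arbitrary Convex Constraints).** *Under Assumptions 1 and 3, there is an uncoupled algorithm with gradient feedback such that*

$$\mathcal E_T\le C\Delta^{3/4}\qquad\text{for all }T\ge1/\Delta .$$

*The constant $C$ depends only on $(m,\mu,M,G,R_0)$, and in particular not on $d$. The agents need to know these parameters, $\Delta$, and the set $\mathcal X$.*

The exponent is again optimal (Remark 2 in Appendix B). The proof is in Appendix C. Each agent runs multiplicative weights over affine models of the whole game. The prior on models is generated by feeding pure noise into Algorithm 1. Theorem 1 then bounds the relative entropy needed to tilt this prior toward the true game. The algorithm integrates over all models and is not computationally efficient.

## 4 Convergence to Stackelberg Solutions without Epochs

Theorem 1 allows adaptive actions, so it applies while the decision-maker optimizes its loss $\mathcal L(u)=\ell(u,x^*(u))$. We do not assume convexity.

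**Assumption 4.** We have $\mathcal U=\mathbb R^d$, the gradient $\nabla\mathcal L$ is $\Lambda$-Lipschitz, and $\mathcal L(u_0)-\inf\mathcal L\le F$. The decision-maker observes $x_t$ and can evaluate a map $\mathsf G$ with $\|\mathsf G(u,x)-\nabla\mathcal L(u)\|\le L_g\|x-x^*(u)\|$. The constants $\Lambda,F,L_g$ are positive.

For smooth $\ell$, the repeated gradient $\mathsf G=\nabla_u\ell$ qualifies whenever $\nabla_x\ell(u,x^*(u))=0$. This happens in zero-sum or common-interest play against a single unconstrained agent. In general, Assumption 4 asks for more information than a derivative-free decision-maker has.

Let the decision-maker update in every round by

$$u_{t+1}=u_t-\Delta\,\frac{\mathsf G(u_t,x_t)}{\|\mathsf G(u_t,x_t)\|},\qquad\text{with }0/0=0. \tag{5}$$

**Corollary 2.** *Suppose that Assumptions 1, 2 and 4 hold with $H>0$, that $x_0=x_0^\star$, and that the agents run Algorithm 1 as in Theorem 1. There is $\varepsilon_0>0$, independent of $d$ and $\rho$, with the following property. For $\varepsilon\le\varepsilon_0$, a suitable $\Delta$ gives $\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(u_t)\|\le\varepsilon$, where:*

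*(a) for any $\rho$-contracting update with $\nu=0$,*

$$T\lesssim\frac{F\Lambda}{\varepsilon^2}+\frac{F(L_g^2LH)^{1/3}}{(1-\rho^2)\,\varepsilon^{5/3}};$$

*(b) for stochastic gradient play with $\sigma>0$ and a suitable constant step size,*

$$T\lesssim\frac{F\Lambda}{\varepsilon^2}+\frac{F(L_g^2LH)^{1/3}L_g^2s^2}{\varepsilon^{11/3}} .$$

The leading term in (a) is the usual gradient descent bound for agents who reach equilibrium instantly. With plain agents, the same argument based on (4) gives $\varepsilon^{-2}/(1-\rho^2)$ in (a) and $\varepsilon^{-4}$ in (b). We do not claim that (5) is optimal among decision-makers.

## 5 Discussion

Induced drift is easier to track than exogenous drift. For smooth responses, its steady-state cost is cubic rather than quadratic, in any dimension and along any path of bounded speed. The resulting exponent $3/4$ does not improve when the response is infinitely smooth, and it does not deteriorate when constraints put kinks in the response.

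Several questions remain. Our algorithms are tuned using problem constants, and a parameter-free version would be useful. We do not know an efficient algorithm that achieves Theorem 4. Corollary 1 also leaves open the exact dependence on $\kappa$ and $d$ when drift is large relative to noise.

## Appendix Organization

Appendix A proves the upper bounds. Appendix B proves the lower bounds and the minimax formula. Appendix C treats constrained games, and Appendix D proves Corollary 2.

## A Proofs of the Tracking Upper Bounds

### A.1 Technical Lemma

Set $h=\Delta/\theta$. By induction, $\|z_t\|\le h$ and $0\prec P_t^+\preceq P_t\preceq bI$. Given (3), define

$$y_t^\star=x_t^\star-S_tz_t,\qquad e_t=y_t-y_t^\star,\qquad E_t=W_t-S_t,$$

and

$$V_t=\|e_t\|^2+\mathrm{tr}(E_tP_t^{-1}E_t^\top),\qquad D_t=\|p_t-x_t^\star\|^2,\qquad\delta_t=x_t^+-x_t^\star .$$

Then $p_t-x_t^\star=e_t+E_tz_t$ and $\|x_t-x_t^\star\|^2\le D_t$. Also, $V_0\le\|x_0-x_0^\star\|^2+L^2/b$.

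**Lemma 1.** *Suppose that (3) holds and $\lambda=H\Delta/L\le1$. On every sample path,*

$$V_{t+1}\le V_t+\frac{\|\delta_t\|^2-D_t}{N_t}+3\theta\|\delta_t\|^2+\frac{2(\Delta_o+H\Delta h)^2}{\theta}+\frac{4LH\Delta}{b}.$$

*Proof.* Put $e^+=y_t^+-y_t^\star=e_t+v_t$ and $E^+=W_t^+-S_t=E_t+v_t(P_tz_t)^\top$. Then

$$e^++E^+z_t=p_t-x_t^\star+N_tv_t=\delta_t .$$

*Correction.* Expanding the squares gives

$$\|e^+\|^2+\mathrm{tr}(E^+P_t^{-1}E^{+\top})=V_t+2\langle v_t,p_t-x_t^\star\rangle+N_t\|v_t\|^2=V_t+\frac{\|\delta_t\|^2-D_t}{N_t}. \tag{6}$$

Replacing $P_t$ by $P_t^+$ increases the trace by

$$\eta\|E^+z_t\|^2=\eta\|\delta_t-e^+\|^2\le\theta\|\delta_t\|^2+\theta\|e^+\|^2. \tag{7}$$

*Level.* Let $w_t=r_t-(S_{t+1}-S_t)z_{t+1}$, so that $\|w_t\|\le\Delta_o+H\Delta h$. By (3) and the recursion for $z_t$, the term $S_t(u_{t+1}-u_t)$ cancels in $y_{t+1}^\star$, leaving

$$y_{t+1}^\star=x_t^\star-(1-\theta)S_tz_t+w_t=(1-\theta)y_t^\star+\theta x_t^\star+w_t .$$

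Hence $e_{t+1}=(1-\theta)e^++\theta(\delta_t-w_t/\theta)$. By convexity,

$$\|e_{t+1}\|^2\le(1-\theta)\|e^+\|^2+2\theta\|\delta_t\|^2+2\|w_t\|^2/\theta. \tag{8}$$

*Sensitivity.* If $H>0$, let $Z=-S_t-(S_{t+1}-S_t)/\lambda$. Then $\|Z\|_F\le2L$ and

$$(E_{t+1},P_{t+1})=(1-\lambda)(E^+,P_t^+)+\lambda(Z,bI).$$

The map $(E,P)\mapsto\mathrm{tr}(EP^{-1}E^\top)$ is jointly convex for $P\succ0$, being a sum of matrix fractional functions (Boyd and Vandenberghe, 2004, §3.1.7). Therefore

$$\mathrm{tr}(E_{t+1}P_{t+1}^{-1}E_{t+1}^\top)\le\mathrm{tr}\big(E^+(P_t^+)^{-1}E^{+\top}\big)+4\lambda L^2/b. \tag{9}$$

If $H=0$, then $\lambda=0$ and $S_{t+1}=S_t$, so (9) is an equality. Combining (6)–(9) proves the lemma. $\square$

The matrices $S_t$ may depend on future actions. This is harmless because Lemma 1 holds pathwise. We apply $\mathbb E_t$ only to terms involving $\delta_t$, $D_t$ and $N_t$, and the last two are determined before the feedback.

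### A.2 Proof of Theorem 1

Here $\lambda=\theta Hh/L\le1$ and $1\le N_t\le2$. Definition 1 gives $\mathbb E_t\|\delta_t\|^2\le(1-q)D_t+\nu^2$. Since $3\theta=q/4$,

$$\mathbb E_t\Big[\frac{\|\delta_t\|^2-D_t}{N_t}+3\theta\|\delta_t\|^2\Big]\le-\frac q2D_t+\nu^2+\frac q4(D_t+\nu^2)\le-\frac q4D_t+\frac54\nu^2 .$$

Using $\Delta=\theta h$ and $Hh\le L$, the last two terms in Lemma 1 are at most

$$\frac{4\Delta_o^2}{\theta}+4\theta H^2h^4+4\theta LHh^3\le\frac{4\Delta_o^2}{\theta}+8\theta LHh^3 .$$

Take expectations, sum over $t<T$, and use $V_T\ge0$:

$$\frac q4\sum_{t<T}\mathbb ED_t\le\|x_0-x_0^\star\|^2+L^2h^2+T\Big(\frac54\nu^2+\frac{4\Delta_o^2}{\theta}+8\theta LHh^3\Big).$$

Dividing by $qT/4=3\theta T$ gives the claim. $\square$

### A.3 Proof of Theorem 2

We have $N_t\le1+bh^2=1+L/(dHh)$, so $\gamma_t\mu=6\theta N_t\le\kappa^{-2}\le1$. By Example 1,

$$\mathbb E_t\|\delta_t\|^2\le(1-6\theta N_t)D_t+36\theta^2N_t^2s^2 .$$

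Since $3\theta N_t\le1/2$, it follows that

$$\mathbb E_t\Big[\frac{\|\delta_t\|^2-D_t}{N_t}+3\theta\|\delta_t\|^2\Big]\le-3\theta D_t+54\theta^2N_ts^2 .$$

With $\Delta_o=0$, the last two terms in Lemma 1 equal $2\theta H^2h^4+4\theta dH^2h^4\le6\theta dH^2h^4$. Summing over $t<T$ gives

$$\mathcal E_T\le\frac{\mathbb EV_0}{3\theta T}+18\theta s^2\cdot\frac1T\sum_{t<T}\mathbb EN_t+2dH^2h^4. \tag{10}$$

It remains to show that $\frac1T\sum_{t<T}N_t\le4+o(1)$, uniformly over paths.

Let $\alpha_{t,1},\dots,\alpha_{t,d}\ge1/b$ be the eigenvalues of $(P_t^+)^{-1}$, and set $\xi_{t,j}=\lambda(b\alpha_{t,j}-1)\ge0$. The eigenvalues of $P_{t+1}$ are $(1+\xi_{t,j})/\alpha_{t,j}$. Using $\alpha_{t,j}\ge\xi_{t,j}/(\lambda b)$ and $\log(1+\xi)\le\xi/\sqrt{1+\xi}$, we get

$$\mathrm{tr}\,(P_t^+)^{-1}-\mathrm{tr}\,P_{t+1}^{-1}=\sum_j\frac{\alpha_{t,j}\xi_{t,j}}{1+\xi_{t,j}}\ge\frac1{\lambda b}\sum_j\log^2(1+\xi_{t,j}).$$

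On the other hand, $\mathrm{tr}\,(P_t^+)^{-1}\le\mathrm{tr}\,P_t^{-1}+\eta h^2$ and $\mathrm{tr}\,P_T^{-1}\ge\mathrm{tr}\,P_0^{-1}$. Summing over $t<T$ gives

$$\sum_{t,j}\log^2(1+\xi_{t,j})\le T\lambda b\eta h^2 .$$

Our parameters satisfy $d\lambda bh^2=\theta$. By Cauchy–Schwarz,

$$\sum_{t<T}\log\frac{\det P_{t+1}}{\det P_t^+}=\sum_{t,j}\log(1+\xi_{t,j})\le T\sqrt{\theta\eta}=\frac{T\theta}{\sqrt2}.$$

Next, $\det P_t/\det P_t^+=1+\eta(N_t-1)$ with $0\le\eta(N_t-1)\le1$. Also, $P_{t+1}\succeq P_t^+$ implies $P_T^{-1}\preceq(b^{-1}+T\eta h^2)I$. Since $a\le2\log(1+a)$ on $[0,1]$,

$$\eta\sum_{t<T}(N_t-1)\le2\sum_{t<T}\log\frac{\det P_t}{\det P_t^+}\le2d\log(1+Tb\eta h^2)+\sqrt2\,T\theta .$$

Dividing by $\eta T=\theta T/2$ bounds the average of $N_t$ by $1+2\sqrt2+o(1)$. Substituting into (10) completes the proof. $\square$

## B Proofs of the Lower Bounds and the Minimax Formula

### B.1 Proof of Theorem 3

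The argument is of Assouad type (Tsybakov, 2009). Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and set

$$h=\tau\Delta,\qquad k=\min\{d-1,\lceil L/(Hh)\rceil\},\qquad R=kh,\qquad c_\beta=4\beta R\,\mathbf e_d\quad(\beta=0,1,\dots).$$

**The path.** The path starts at $c_0$ and moves by $\Delta$ per round. At $c_\beta$ it makes $k$ excursions. Excursion $j$ goes to $c_\beta+h\mathbf e_j$ and back, taking $2\tau$ rounds. The path then travels to $c_{\beta+1}$ in $4k\tau$ rounds. One period thus lasts $6k\tau\le T$ rounds.

**The games.** Fix a smooth function $\chi_0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3,\infty)$, and let $\chi(w)=\chi_0(\|w\|^2)$. For signs $\epsilon_{\beta j}\in\{\pm1\}$ and a slope $a>0$, define

$$x^*(u)=a\sum_\beta\Big(\sum_{j=1}^k\epsilon_{\beta j}\langle\mathbf e_j,u\rangle\Big)\chi\Big(\frac{u-c_\beta}{R}\Big),\qquad f^u(x)=\frac\mu2\big(x-x^*(u)\big)^2 .$$

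Assumption 1 holds. The summands have disjoint supports, and each has the form $a\sqrt kR\,\psi((u-c_\beta)/R)$, where $\psi(w)=\langle v,w\rangle\chi(w)$ for a unit vector $v$. The $r$-th derivative of $\psi$ has operator norm at most a constant $C_r$ that does not depend on $d$. Hence

$$\|D^rx^*\|_{\rm op}\le C_r\,a\sqrt k\,R^{1-r}. \tag{11}$$

Let $\bar C=\max\{1,C_1,C_2\}$. Since the response is scalar, Assumption 2 holds provided

$$a^2h^2\le\bar C^{-2}\min\{L^2h^2/k,\ kH^2h^4\}.$$

Our choice of $k$ satisfies $\min\{d/2,L/(Hh)\}\le k\le2\max\{1,L/(Hh)\}$. It therefore suffices that

$$a^2h^2\le\Phi(h)/(2\bar C^2). \tag{12}$$

If $d-1\ge L/(Hh)$, then $R\ge L/H$. Together with $a\sqrt k\le L$, inequality (11) gives the asserted bounds on all derivatives.

**Information about one sign.** Number the rounds of excursion $(\beta,j)$ by $i=0,\dots,2\tau-1$. In round $i$ the equilibrium is

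$$\epsilon_{\beta j}\,a\Delta\min\{i,2\tau-i\}.$$

Outside this excursion, the equilibrium along the path does not depend on $\epsilon_{\beta j}$.

Fix all other signs and a round $i\in[\tau/2,\tau]$. Let $\mathbb P_\pm$ be the laws of the history up to and including the play in that round, under the two values of $\epsilon_{\beta j}$. At most $\tau-1$ earlier rounds give feedback that depends on the sign.

In case (a), choose $a^2h^2=\min\{\Phi(h)/(2\bar C^2),\ s^2/(4\tau)\}$. In each informative round the two conditional means of the feedback differ by at most $2\mu ah$. The chain rule gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2\tau a^2h^2/s^2\le1/2 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$.

In case (b), take equality in (12). The two histories can be coupled to agree unless the equilibrium is revealed in an informative round. This has probability at most $(\tau-1)q\le1/2$, so the total variation distance is again at most $1/2$.

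**The error.** In the chosen round the equilibrium is $\pm A$ with $A\ge ah/2$. The play $x$ satisfies

$$\tfrac12\mathbb E_+(x-A)^2+\tfrac12\mathbb E_-(x+A)^2\ge\frac{A^2}2\big(\mathbb P_+(x\le0)+\mathbb P_-(x>0)\big)\ge\frac{a^2h^2}{16}. \tag{13}$$

Each period contains at least $k\tau/2$ such rounds, and complete periods cover at least half of the horizon. Averaging over independent uniform signs gives $\mathcal E_T\ge a^2h^2/384$, so some choice of signs attains this bound. This proves (a). For (b), use $h\ge\Delta/(2q)$, which gives $\Phi(h)\ge\Phi(\Delta/q)/16$. $\square$

**Remark 1 (Bounded Action Sets).** The path above is unbounded as $T\to\infty$. If $d'$ coordinates are reserved for the centers, a ball of radius $8R$ in those coordinates contains $2^{d'}$ centers at mutual distance at least $4R$. The response vanishes on that subspace, and each trip between centers takes at most $16k\tau$ rounds. The same lower bound therefore holds on a set of diameter $O(R)$ for up to $2^{d'}$ periods.

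**Remark 2 (Bounded Feedback).** When $1\le L/(Hh)\le d-1$, we have $R\le2L/H$ and $|x^*|\le2C_0L^2/H$. Take $\mathcal X=[-R_0,R_0]$ containing this range, and let the feedback take the values $\pm G$ with the correct mean, where $G=4\mu R_0$. The means are at most $G/2$ in absolute value, so the divergence per round is $O((\mu ah/G)^2)$. With $\tau\asymp\Delta^{-3/4}$ and $d$ large, the proof gives error of order $\Delta^{3/4}$ under Assumption 3.

### B.2 Proof of Corollary 1

Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the three expressions in the minimum, and let $h_j=\Delta s^2/\varepsilon_j$. Then

$$\varepsilon_1=L^2h_1^2,\qquad\varepsilon_2=LHh_2^3,\qquad\varepsilon_3=dH^2h_3^4 .$$

Put $\varepsilon_\star=\min_j\varepsilon_j$, $h=\max_jh_j$ and $\theta=\Delta/h$, so that $\theta s^2=\varepsilon_\star$. The hypothesis on $\Delta$ gives

$$\theta\le\frac{\Delta}{h_1}=\Big(\frac{L\Delta}s\Big)^{2/3}\le\frac1{100\kappa^2},\qquad\frac{\theta L}{Hh}\le\frac{\Delta L}{Hh_2^2}=\Big(\frac{\Delta L^3}{Hs^2}\Big)^{1/2}\le\frac1{30\kappa^2}. \tag{14}$$

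*Lower bound.* Take $\tau=\lceil1/\theta\rceil\le2/\theta$. Then $\Phi(\tau\Delta)\ge\Phi(h)\ge\varepsilon_\star$ and $s^2/\tau\ge\varepsilon_\star/2$. Apply Theorem 3(a) to one coordinate, and give each remaining coordinate the loss $\mu x^2/2$ and no noise.

*Upper bound.* If $\varepsilon_\star=\varepsilon_1$, use (4) with $q=\theta$.

If $\varepsilon_\star=\varepsilon_2$, then $LHh^3\le\varepsilon_1\le L^2h^2$, so $Hh\le L$. Use Theorem 1 with $q=12\theta$.

If $\varepsilon_\star=\varepsilon_3$, then $dH^2h^4\le\varepsilon_1\le L^2h^2$, so again $Hh\le L$. Use Theorem 2.

In each case, (14) supplies the step size condition, and the limiting error is $\lesssim\theta s^2+\varepsilon_\star=2\varepsilon_\star$. $\square$

### B.3 Proof of Proposition 1

Let $h=\tau\Delta$ and $a^2h^2=\min\{L^2h^2,s^2/(4\tau)\}\asymp(L\Delta s^2)^{2/3}$. Note that $a\le L$. Use the quadratic losses of Appendix B.1.

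For (a), take $x^*(u)=Lu$. Let the action make consecutive excursions from the origin at speed $a\Delta/L\le\Delta$, each lasting $2\tau$ rounds and having an independent uniform sign. The equilibria are the same as in the excursions of Appendix B.1. The agent learns about the signs only through its feedback, so (13) applies to a constant fraction of the rounds.

For (b), take $x^*(u)=\pm au$. Hold the action at zero through round $t-\tau$, and then increase it by $\Delta$ per round. The argument leading to (13) applies to round $t$. $\square$

## C Proof for Constrained Games

Throughout, $C$ denotes constants that depend only on $(m,\mu,M,G,R_0)$. Since $\mathcal X$ is bounded, we may assume that $\Delta$ is smaller than any fixed positive constant of this kind. Set

$$q=\Delta^{3/4},\qquad\beta=\Delta^{1/8},\qquad K=\lceil\beta/\Delta\rceil .$$

Window $k\ge0$ consists of the rounds $t$ with $\lfloor t/K\rfloor=k$.

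The weights below are those of Cesa-Bianchi et al. (2007), applied to linearized losses in the manner of van Erven and Koolen (2016). Comparison with a tilted Gaussian prior is in the spirit of Seeger et al. (2008).

### C.1 The Algorithm

Fix a $\beta$-net $\mathcal J$, in operator norm, of the set $\{J\in\mathbb R^{m\times m}:\|J\|_{\rm op}\le M,\ J+J^\top\succeq2\mu I\}$, contained in that set. Fix also a $\beta\Delta$-net $\mathcal C$ of the ball of radius $G+2MR_0$ in $\mathbb R^m$. These can be chosen with $\log(|\mathcal J||\mathcal C|)\le C\log(1/\Delta)$.

A *scenario* $\psi$ consists of a label $(\hat J_k,\hat c_k)\in\mathcal J\times\mathcal C$ for each window and an input $\tilde g_t\in\mathbb R^m$ for each round. Under the prior $\pi$ all of these are independent, the labels are uniform, and $\tilde g_t\sim\mathcal N(0,I_m)$. Write $c_k=\hat c_0+\dots+\hat c_k$.

Given a scenario, run Algorithm 1 on $\mathbb R^m$ from the origin. Use the parameters of Theorem 1 for the above $q$ and for

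$$L=\sqrt m\,M,\qquad H=\sqrt m\,M(1+M/\mu).$$

Call its plays $a_t$, and use the artificial update $a_t^+=a_t-q\tilde g_t$. In window $k$, define

$$\omega_t^\psi(x)=\hat J_kx+c_k+a_t .$$

Let $x_t^\psi$ be the unique solution of the variational inequality for $\omega_t^\psi$ on $\mathcal X$. It is determined by $\psi$ and $u_0,\dots,u_t$.

Let $\alpha=\min\{1/(4GR_0),\ \mu/(4G^2)\}$. Agent $i$ plays

$$x_{i,t}=\int x_{i,t}^\psi\,w_{i,t}(\psi)\,d\pi(\psi),\qquad w_{i,t}(\psi)=\prod_{t'<t}\Big(1+\alpha\langle g_{i,t'},\,x_{i,t'}-x_{i,t'}^\psi\rangle\Big).$$

By induction, $\int w_{i,t}\,d\pi=1$, the play $x_{i,t}$ lies in $\mathcal X_i$, and each factor lies in $[1/2,3/2]$. The algorithm is uncoupled. In the analysis we restrict scenarios to the first $T$ rounds.

### C.2 Technical Lemma

**Lemma 2.** *Let $T\ge1/\Delta$. For every deterministic path with drift at most $\Delta$, there is a distribution $Q$ on scenarios such that*

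$$\mathrm{KL}(Q\|\pi)+\mathbb E_Q\sum_{t<T}\Big(\|x_t^\psi-x_t^\star\|^2+\|\omega_t^\psi(x_t^\psi)-\omega_{u_t}(x_t^\psi)\|^2\Big)\le CT\Delta^{3/4}.$$

*Moreover, the law of $x_t^\psi$ under $Q$ depends on the path only through $u_0,\dots,u_t$.*

*Proof.* By strong monotonicity, $x^*$ is $(M/\mu)$-Lipschitz. Hence $(u_t,x_t^\star)$ moves by at most $(1+M/\mu)\Delta$ per round.

Let $\omega_t^\star=\omega_{u_t}(x_t^\star)$. Let $(S_t,J_t)$ be the average of $(D_u\omega,D_x\omega)$ over the segment from $(u_t,x_t^\star)$ to $(u_{t+1},x_{t+1}^\star)$. Then

$$\omega_{t+1}^\star-\omega_t^\star=S_t(u_{t+1}-u_t)+J_t(x_{t+1}^\star-x_t^\star),\qquad\|S_t\|_F\le L,\quad\|S_{t+1}-S_t\|_F\le H\Delta .$$

*Labels.* Since $\mathcal X$ has nonempty interior, the symmetric part of $D_x\omega$ is at least $\mu I$ on $\mathcal U\times\mathcal X$. Choose the following nearest net points, breaking ties by a fixed rule:

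- $\hat J_k$ is nearest to $D_x\omega$ at $(u_{kK},x_{kK}^\star)$;
- $\hat c_0$ is nearest to $\omega_0^\star-\hat J_0x_0^\star$;
- for $k\ge1$, $\hat c_k$ is nearest to $(\hat J_{k-1}-\hat J_k)x_{kK}^\star$.

Then $\|J_t-\hat J_k\|_{\rm op}\le C\beta$ throughout window $k$. For $t$ in that window, define

$$a_t^\star=\omega_t^\star-\hat J_kx_t^\star-c_k .$$

We have $\|a_0^\star\|\le\beta\Delta$ and $a_{t+1}^\star-a_t^\star=S_t(u_{t+1}-u_t)+r_t$. Inside a window, $r_t=(J_t-\hat J_k)(x_{t+1}^\star-x_t^\star)$. At a window boundary, $r_t$ contains the additional term $(\hat J_k-\hat J_{k+1})x_{t+1}^\star-\hat c_{k+1}$, whose norm is at most $\beta\Delta$. So the sequence $a_t^\star$ satisfies (3) with $\Delta_o=C\beta\Delta$, whether or not $x^*$ is differentiable.

*Inputs.* Under $Q$, fix the labels as above and generate the inputs recursively by

$$\tilde g_t=a_t-a_t^\star+\zeta_t,$$

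where the $\zeta_t\sim\mathcal N(0,I_m)$ are independent. The vector $a_t^\star$ and the labels used up to round $t$ depend only on $u_0,\dots,u_t$. This proves the last assertion of the lemma.

Under $Q$ we have $a_t^+-a_t^\star=(1-q)(a_t-a_t^\star)-q\zeta_t$. This update satisfies Definition 1 for the target $a_t^\star$, with $\rho^2=1-q$ and $\nu^2=mq^2$. The proof of Theorem 1 uses nothing about its target beyond (3) and Definition 1. Here $h=12\Delta^{1/4}$, and $Hh\le L$ for small $\Delta$. Thus

$$\frac1T\,\mathbb E_Q\sum_{t<T}\|a_t-a_t^\star\|^2\le C\Big(\frac{h^2}{qT}+q+h^3+\frac{\beta^2\Delta^2}{q^2}\Big)\le C\Delta^{3/4}. \tag{15}$$

*Relative entropy.* By the chain rule,

$$\mathrm{KL}(Q\|\pi)=\lceil T/K\rceil\log(|\mathcal J||\mathcal C|)+\frac12\,\mathbb E_Q\sum_{t<T}\|a_t-a_t^\star\|^2 .$$

The first term is at most $CT\Delta^{7/8}\log(1/\Delta)\le CT\Delta^{3/4}$. The second is bounded by (15).

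*Accuracy.* Under $Q$,

$$\omega_t^\psi(x)=\omega_t^\star+\hat J_k(x-x_t^\star)+(a_t-a_t^\star).$$

If the last term is removed, the variational inequality for this map is solved by $x_t^\star$. Strong monotonicity of $\hat J_k$ therefore gives $\|x_t^\psi-x_t^\star\|\le\|a_t-a_t^\star\|/\mu$. It follows that

$$\|\omega_t^\psi(x_t^\psi)-\omega_{u_t}(x_t^\psi)\|\le2M\|x_t^\psi-x_t^\star\|+\|a_t-a_t^\star\|\le C\|a_t-a_t^\star\| .$$

Applying (15) completes the proof. $\square$

### C.3 Proof of Theorem 4

Fix a realization of the run, and let $Q$ be the distribution from Lemma 2 for the realized path. Since $\int w_{i,T}\,d\pi=1$, Jensen's inequality gives $\mathbb E_Q\log w_{i,T}\le\mathrm{KL}(Q\|\pi)$. Use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and sum over the $n\le m$ agents:

$$\mathbb E_Q\sum_{t<T}\Big(\langle g_t,x_t-x_t^\psi\rangle-\frac\mu4\|x_t-x_t^\psi\|^2\Big)\le\frac n\alpha\,\mathrm{KL}(Q\|\pi)\le CT\Delta^{3/4}. \tag{16}$$

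Now take expectations over the run. By the last assertion of Lemma 2, the vector $x_t-\mathbb E_Qx_t^\psi$ is determined before the round-$t$ feedback. We may therefore replace $g_t$ in (16) by $\omega_{u_t}(x_t)$.

Since $x_t\in\mathcal X$, we have $\langle\omega_t^\psi(x_t^\psi),x_t-x_t^\psi\rangle\ge0$. Strong monotonicity and Young's inequality give

$$\begin{aligned}\langle\omega_{u_t}(x_t),x_t-x_t^\psi\rangle&\ge\mu\|x_t-x_t^\psi\|^2+\langle\omega_{u_t}(x_t^\psi)-\omega_t^\psi(x_t^\psi),\,x_t-x_t^\psi\rangle\\&\ge\frac{3\mu}4\|x_t-x_t^\psi\|^2-\frac1\mu\|\omega_{u_t}(x_t^\psi)-\omega_t^\psi(x_t^\psi)\|^2 .\end{aligned}$$

Combining this with (16) and Lemma 2 yields

$$\mathbb E\,\mathbb E_Q\sum_{t<T}\|x_t-x_t^\psi\|^2\le CT\Delta^{3/4}.$$

Finally, use $\|x_t-x_t^\star\|^2\le2\|x_t-x_t^\psi\|^2+2\|x_t^\psi-x_t^\star\|^2$ and apply Lemma 2 once more. $\square$

## D Proof of Corollary 2

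We use the standard descent inequality for normalized steps (cf. Cutkosky and Mehta, 2020). Write $\mathsf G_t=\mathsf G(u_t,x_t)$. Then

$$\langle\nabla\mathcal L(u_t),\mathsf G_t/\|\mathsf G_t\|\rangle\ge\|\nabla\mathcal L(u_t)\|-2\|\mathsf G_t-\nabla\mathcal L(u_t)\|,$$

including when $\mathsf G_t=0$. By smoothness and Assumption 4,

$$\mathcal L(u_{t+1})\le\mathcal L(u_t)-\Delta\|\nabla\mathcal L(u_t)\|+2\Delta L_g\|x_t-x_t^\star\|+\Lambda\Delta^2/2 .$$

Summing and applying Jensen's inequality gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(u_t)\|\le\frac F{\Delta T}+\frac{\Lambda\Delta}2+2L_g\sqrt{\mathcal E_T}. \tag{17}$$

Choose

$$h_\varepsilon=\Big(\frac{\varepsilon^2}{128L_g^2LH}\Big)^{1/3},\qquad\Delta=\min\Big\{\frac\varepsilon{2\Lambda},\ \frac{qh_\varepsilon}{12}\Big\},\qquad T=\Big\lceil\frac{4F}{\varepsilon\Delta}\Big\rceil .$$

In case (b), also set $q=\gamma\mu=\varepsilon^2/(160L_g^2s^2)$.

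Take $\varepsilon_0$ small enough that every $\varepsilon\le\varepsilon_0$ satisfies $Hh_\varepsilon\le L$, $\varepsilon\le12FH/L$ and $\varepsilon^2\le F\Lambda$. In case (b), require also $q\le\kappa^{-2}$.

Theorem 1 then applies with $h=12\Delta/q\le h_\varepsilon$. Its transient term is

$$\frac{4L^2h^2}{qT}=\frac{L^2h^3}{3\Delta T}\le\frac{L^2h^3\varepsilon}{12F}\le LHh^3 .$$

Hence, in both cases,

$$\mathcal E_T\le\frac{5\nu^2}q+4LHh_\varepsilon^3\le\frac{\varepsilon^2}{16L_g^2}.$$

The three terms on the right of (17) are therefore at most $\varepsilon/4$, $\varepsilon/4$ and $\varepsilon/2$. Substituting $\Delta$, and in case (b) also $q$, into the definition of $T$ gives the stated bounds. $\square$
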